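# An elementary proof of the convergence rate of a plug-in bandwidth selector for quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Conde-Amboage and Sánchez-Sellero proposed a plug-in bandwidth for local linear quantile regression. We give a short, self-contained proof that its error, relative to the minimizer of the asymptotic mean integrated squared error, is $O_P(n^{-2/7})$. We assume smooth conditional quantiles with uniformly tight responses, a Lipschitz design density bounded away from zero on a compact interval, a kernel of bounded variation and nonrandom pilot bandwidths. The main step is a Bahadur representation without logarithmic loss, obtained by conditioning on the signs of the errors and examining the subgradient at no more than eight points. The constant limit stated in the original paper is shown to hold if and only if the weighted second derivative of the quantile function vanishes at both ends of the range of integration.

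**Keywords** Quantile regression · Bandwidth · Bahadur representation

**Mathematics Subject Classification** 62G08 · 62G20

## 1 Introduction

Quantile regression describes how the whole distribution of a response changes with a covariate. Its local polynomial estimators have no closed form, which makes their bandwidth selectors harder to analyse than those for the mean.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $g$ on $I=[a,b]$. Denote by $q_t(x)$ the conditional quantile of order $t$, and by $s_t(x)=\partial_tq_t(x)$ the sparsity. We fix $\tau\in(0,1)$ and write $q=q_\tau$, $s=s_\tau$. The local fit of degree $p$ at $x$ is any measurable minimizer $\hat\beta=(\hat\beta_0,\dots,\hat\beta_p)^\top$ of

$$\sum_{i=1}^nK(u_i)\,\rho_t\big(Y_i-z(u_i)^\top\beta\big),\qquad u_i=\frac{X_i-x}{h},\quad z(u)=(1,u,\dots,u^p)^\top,\tag{1}$$

where $\rho_t(y)=y\{t-\mathbb I(y<0)\}$. The local linear estimator is $\hat q_{t,h}(x)=\hat\beta_0$ with $p=1$.

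Let $w\ge0$ be a weight that is Lipschitz on some $[a',b']\subset I$ and zero elsewhere. Put

$$\vartheta=\int (q'')^2wg,\qquad S=\int s^2w,\qquad \mu_k=\int u^kK(u)\,du,\qquad R(K)=\int K^2,$$

and assume $\vartheta>0$. The asymptotic mean integrated squared error of $\hat q_{\tau,h}$ (Fan et al. 1994; Yu and Jones 1998) and its minimizer are

$$\mathrm{AMISE}(h)=\frac{\mu_2^2\vartheta h^4}{4}+\frac{R(K)\tau(1-\tau)S}{nh},\qquad h_{\rm AMISE}=\left(\frac{R(K)\tau(1-\tau)S}{n\mu_2^2\vartheta}\right)^{1/5}.\tag{2}$$

Following the approach of Ruppert et al. (1995) for the mean, Conde-Amboage and Sánchez-Sellero (2018), henceforth CS, plug nonparametric estimates of $\vartheta$ and $S$ into (2). They use $w=1$, or an indicator when the curvature is trimmed. Their main theoretical result, in their Sect. 2.3, has three parts: the relative error is of order $n^{-2/7}$; once normalized it tends to an explicit constant $L$; and the order improves to $n^{-5/14}$ when $L=0$. They replace each fit by the linear approximation of Fan et al. (1994) and compute means and covariances, referring to Conde-Amboage (2017) and Sánchez-Sellero et al. (1999) for details.

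A complete proof must also bound the error of that linear approximation. Bounds of this kind go back to Bahadur (1966). For local polynomials, pointwise versions were given by Chaudhuri (1991) and Hong (2003), and uniform versions by Kong et al. (2010) and Guerre and Sabbah (2012). The last of these, the closest to our needs, uses a maximal inequality under bracketing entropy and gives a remainder of order $(\log n/nh)^{3/4}$ in the interior.

The purpose of this work is to obtain the result with no empirical process machinery. The linear approximation depends on the responses only through the signs of the errors. Given those signs it is a fixed point, and the errors are still independent. A moment inequality at a few neighbouring points then gives a remainder of order $(nh)^{-3/4}$ in mean square, boundary included. This order is exactly what the rates require, so no covariance between quantile fits has to be evaluated.

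The ingredients have precedents. Conditioning on the number of observations below a quantile is classical (Kiefer 1967), as is the use of convexity to locate a minimizer (Pollard 1991; Niemiro 1992). Our expansion of the linearized curvature follows the pattern of Ruppert et al. (1995) and Huang and Fan (1999). Independence of distant windows is used as in Mammen et al. (2019).

Our statement differs from that of CS in three respects.

- CS call the target $h_{\rm MISE}$, but work with the approximation (2). The exact MISE is infinite at all small bandwidths (Sect. 3), so our target is $h_{\rm AMISE}$.
- The limit $L$ requires $wq''$ to vanish at $a'$ and $b'$. We prove that it is false otherwise. The rate $n^{-2/7}$ needs no such condition.
- We require $K$ to have bounded variation and $g$ to be bounded away from zero. The Appendix explains why conditions of this kind are needed.

Section 2 presents the selector and the theorem. Section 3 discusses the exact risk, and Sect. 4 concludes. The conditions and the derivations are in the Appendix.

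## 2 The plug-in selector

As in the theoretical analysis of CS, the pilot bandwidths are

$$h_c=H_cn^{-1/7},\qquad h_s=H_sn^{-1/5},\qquad d_s=D_sn^{-1/5},$$

with arbitrary positive constants $H_c,H_s,D_s$. By the *design* we mean $X_1,\dots,X_n$.

### 2.1 Curvature estimation

Let $\tilde q''(x)=2h_c^{-2}\hat\beta_2$, computed from (1) with $p=3$, $t=\tau$ and $h=h_c$. The curvature estimator is

$$\hat\vartheta=\frac1n\sum_{j=1}^n w(X_j)\,\tilde q''(X_j)^2 .$$

Define

$$K^*(u)=\frac{u^2-\mu_2}{\mu_4-\mu_2^2}K(u),\qquad \delta_1=\frac16\int u^4K^*(u)\,du>0,\qquad \delta_2=4\int (K^*)^2 .$$

These $\delta_1,\delta_2$ are the constants of CS after cancellation of a common factor. Put also

$$\vartheta_{24}=\int q''q^{(4)}wg,\qquad \kappa=|wq''|(a')+|wq''|(b').$$

**Proposition 1** *Under conditions C1–C4 of the Appendix,*

$$\hat\vartheta-\vartheta=\delta_1\vartheta_{24}h_c^2+\frac{\delta_2\tau(1-\tau)S}{nh_c^5}+2\Lambda_n+O_P(n^{-5/14}).\tag{3}$$

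*Given any design in a set of probability tending to one, $\Lambda_n$ has mean zero and variance $\sigma_n^2\le C(\kappa^2n^{-4/7}+n^{-5/7})$. If $\kappa>0$, then also $\sigma_n^2\ge cn^{-4/7}$ with $c>0$, and $\Lambda_n/\sigma_n$ is conditionally asymptotically standard normal.*

### 2.2 Sparsity estimation

The sparsity and its integrated square are estimated by

$$\hat s(x)=\frac{\hat q_{\tau+d_s,h_s}(x)-\hat q_{\tau-d_s,h_s}(x)}{2d_s},\qquad \hat S=\int\hat s^2w .$$

**Proposition 2** *Under C1–C4,*

$$\hat S-S=O_P(n^{-2/5}).\tag{4}$$

### 2.3 Theoretical performance

The selector $\hat h_{\rm PI}$ is obtained by substituting $\hat\vartheta$ and $\hat S$ in $h_{\rm AMISE}$. Let

$$L=-\frac1{5\vartheta}\left\{\delta_1\vartheta_{24}H_c^2+\delta_2\tau(1-\tau)SH_c^{-5}\right\}.$$

**Theorem 1** *Assume C1–C4 and $\vartheta>0$, and take the pilot bandwidths above.*

*(a) The relative error satisfies*

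$$\frac{\hat h_{\rm PI}-h_{\rm AMISE}}{h_{\rm AMISE}}=-\frac{\hat\vartheta-\vartheta}{5\vartheta}+O_P(n^{-2/5})=O_P(n^{-2/7}).$$

*(b) If $\kappa=0$, then*

$$n^{2/7}\,\frac{\hat h_{\rm PI}-h_{\rm AMISE}}{h_{\rm AMISE}}=L+O_P(n^{-1/14}).\tag{5}$$

*If moreover $\vartheta_{24}<0$ and $H_c^7=\delta_2\tau(1-\tau)S/(\delta_1|\vartheta_{24}|)$, then $L=0$ and the relative error is $O_P(n^{-5/14})$.*

*(c) If $\kappa>0$, the left side of (5) does not converge in probability to any constant. This remains true if $h_{\rm AMISE}$ is replaced by any positive function of the design.*

*Proof* We have $\hat h_{\rm PI}/h_{\rm AMISE}=(\hat S/S)^{1/5}(\hat\vartheta/\vartheta)^{-1/5}$, and $\hat\vartheta-\vartheta=O_P(n^{-2/7})$ by (3). A Taylor expansion and (4) give (a). Substituting (3), the left side of (5) equals

$$L-\frac{2}{5\vartheta}\,n^{2/7}\Lambda_n+O_P(n^{-1/14}).$$

If $\kappa=0$, then $\Lambda_n=O_P(n^{-5/14})$, which proves (b).

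If $\kappa>0$, then $n^{2/7}\Lambda_n$ is conditionally asymptotically normal, with variance bounded away from zero. It therefore cannot be within $o_P(1)$ of a function of the design. A change of target only adds such a function to $n^{2/7}\log(\hat h_{\rm PI}/h_{\rm AMISE})$, so (c) follows. ∎

**Remark 1** The statements also hold conditionally on the design, in probability, because $\mathbb P(A_n)\to0$ implies $\mathbb P(A_n\mid X_1,\dots,X_n)\to0$ in probability. Since the two propositions are proved separately, $\hat\vartheta$ and $\hat S$ may use different weights, provided (2) does the same. In that case $L$ and $\kappa$ are computed with the weight of $\hat\vartheta$.

**Remark 2** Any weight that tapers to zero at $a'$ and $b'$ gives $\kappa=0$. Sharp trimming does not in general. In Model 1 of CS, $q''(x)=120x^2+20$, so case (c) applies both with and without trimming.

## 3 The optimal bandwidth

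The next result shows why the target cannot be defined through the exact MISE, and in what sense $h_{\rm AMISE}$ is optimal. It is not used in the proof of Theorem 1. Write

$$M(h)=\int\mathbb E\big[\min\{(\hat q_{\tau,h}(x)-q(x))^2,1\}\,\big|\,X_1,\dots,X_n\big]\,w(x)g(x)\,dx .$$

**Proposition 3** *Assume C1–C4 and $\vartheta>0$.*

*(a) $\mathbb E\int(\hat q_{\tau,h}-q)^2wg=\infty$ for all $n\ge2$ and $h<(b-a)/2$.*

*(b) In some models satisfying these conditions, the MISE conditional on the design is infinite for every $h$ such that each window contains two distinct design points of positive weight.*

*(c) Fix $0<c_1<c_2$. With probability tending to one, $M(h)=\mathrm{AMISE}(h)\{1+O(n^{-1/5})\}$ uniformly for $c_1\le n^{1/5}h\le c_2$.*

If $c_1<n^{1/5}h_{\rm AMISE}<c_2$, part (c) shows that $\hat h_{\rm PI}$ minimizes $M$ over this range up to a factor $1+O_P(n^{-1/5})$. It also shows that any minimizer of $M$ over the range is $h_{\rm AMISE}\{1+O_P(n^{-1/10})\}$. We do not prove the rate $n^{-2/7}$ relative to that minimizer. This would require a finer expansion of the exact risk, which CS do not give either.

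## 4 Conclusions

Under C1–C4 and with nonrandom pilots, the rate of the plug-in selector relative to $h_{\rm AMISE}$ follows from one linearization lemma and elementary variance bounds. The argument also identifies a boundary term of the same order as the bias of the curvature estimator. The limit $L$ holds exactly when this term is absent, which can always be arranged by tapering the weight.

## Appendix: Expansions of the curvature and sparsity estimators

The following conditions are assumed.

- **C1** The density $g$ is Lipschitz and bounded away from zero on $I$.
- **C2** The kernel $K$ is a symmetric probability density of bounded variation, supported in $[-1,1]$.
- **C3** The function $q$ has four continuous derivatives on $I$. For $x\in I$ and $t$ in a neighbourhood of $\tau$, the derivatives $\partial_t^jq_t(x)$, $j\le3$, and $\partial_x^ks_t(x)$, $k\le2$, are continuous and bounded, and $s_t(x)$ is bounded away from zero.
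- **C4** $\sup_{x\in I}\mathbb P(|Y|>y\mid X=x)\to0$ as $y\to\infty$.

C3 and C4 are what we need of the smoothness and envelope conditions of CS, read uniformly in $x$. Positivity of $g$ is implicit in their work, since their expansion contains $\int s^2/g$, which diverges if a Lipschitz $g$ has a zero. Bounded variation is an addition, satisfied by all the usual compactly supported kernels. Some regularity of $K$ is unavoidable: if its support is nowhere dense, all weights in (1) vanish on a nonempty open set of $x$, whatever the sample.

### Preliminaries

We consider two kinds of fit: $p=3$, $h=h_c$, $t=\tau$; and $p=1$, $h\asymp n^{-1/5}$, $t$ near $\tau$. Put $N=nh$. In both cases

$$n^{-2/5}=O(h^2),\qquad h^{p+1}=O(N^{-1/2}).$$

We condition on a design whose empirical distribution function is uniformly within $n^{-2/5}$ of the true one. This event has probability tending to one, since that distance is $O_P(n^{-1/2})$ by Kolmogorov's theorem. Expectations and the norms $\|\cdot\|_k$ of $L^k$ are conditional. Constants $c,C>0$ and $O(\cdot)$ terms are uniform in $x$, $t$ and such designs, for large $n$.

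Let $U=\{u\in[-1,1]:x+hu\in I\}$, and call $x$ *interior* if $U=[-1,1]$. Sums involving $u_i$ run over $u_i\in U$. We use three standard facts.

**F1.** Let $\|\varphi\|_V$ be the supremum of $|\varphi|$ plus the total variation of $\varphi$. Summation by parts (Koksma's inequality) gives $n^{-1}\sum\varphi(X_i)=\int\varphi g+O(n^{-2/5}\|\varphi\|_V)$. Hence an interval of length $l\ge h$ contains at most $Cnl$ design points, and

$$\frac1N\sum\varphi(u_i)=g(x)\int_U\varphi+O(h\|\varphi\|_V).$$

**F2** (Rosenthal 1970). If the $\xi_i$ are independent, centred and bounded by a constant, then $\|\sum\xi_i\|_k\le C_k(1+\sum\mathrm{Var}\,\xi_i)^{1/2}$ for $k\ge2$.

**F3.** Let $\nu$ be either $w(x)\,dx$ or $n^{-1}\sum_j w(X_j)\delta_{X_j}$. If $V(x)$ depends only on the responses with $|X_i-x|\le h$, then

$$\mathrm{Var}\int V\,d\nu\le Ch\sup_x\mathbb EV(x)^2 .$$

Indeed, covariances vanish at distances above $2h$, and intervals of length $4h$ have $\nu$-mass $O(h)$.

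### Linearization of the local fit

Write $K_i=K(u_i)$, $z_i=z(u_i)$ and

$$\varepsilon_i=Y_i-q_t(X_i),\qquad \psi_i=t-\mathbb I(\varepsilon_i<0),\qquad f_i=1/s_t(X_i).$$

Inverting $t\mapsto q_t(X_i)$ gives

$$\mathbb P(\varepsilon_i<y)=t+f_iy+O(y^2)\tag{6}$$

for small $y$, and hence for all $y$. In particular the $\psi_i$ are independent and centred, with variance $t(1-t)$.

Let $\beta=(h^kq_t^{(k)}(x)/k!)_{k\le p}$ and $r(u)=q_t(x+hu)-z(u)^\top\beta$. Then $|r|+|r'|\le Ch^{p+1}$ on $U$. By F1,

$$H:=\frac1N\sum K_if_iz_iz_i^\top=\frac{g(x)}{s_t(x)}\int_UKzz^\top+O(h).\tag{7}$$

Since $U$ contains $[0,1]$ or $[-1,0]$ and $K$ is symmetric, the eigenvalues of $H$ lie in $[c,C]$.

**Lemma 1** *Under C1–C4, define $\Delta=\Delta(x)$ by*

$$\hat\beta=\beta+\theta^*+\Delta,\qquad \theta^*=\frac1NH^{-1}\sum K_iz_i\{f_ir(u_i)+\psi_i\}.$$

*Then $\mathbb E\min(|\Delta|^2,1)\le CN^{-3/2}$, and $\int|\Delta|^2d\nu=O_P(N^{-3/2})$ for both measures in F3.*

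*Proof* **Step 1: the subgradient near $\theta^*$.** Fix a nonrandom $v$ with $|v|\le CN^{-1/2}$. Put

$$y(u)=z(u)^\top(\theta^*+v)-r(u),\qquad y_i=y(u_i),\qquad J_i=\mathbb I(\varepsilon_i<y_i)-\mathbb I(\varepsilon_i<0).$$

The criterion (1), divided by $N$, has at $\beta+\theta^*+v$ the subgradient

$$\frac1N\sum K_iz_i(J_i-\psi_i)=Hv+\eta(v),\qquad \eta(v)=\frac1N\sum K_iz_i(J_i-f_iy_i).$$

We claim that

$$\|\eta(v)\|_6\le CN^{-3/4}.\tag{8}$$

Let $T=|\theta^*|+N^{-1/2}$. Then $|y|+|y'|\le CT$ on $U$, and $\|T\|_{12}\le CN^{-1/2}$ by F2.

Condition on $\mathcal F=\sigma(\psi_1,\dots,\psi_n)$. The $y_i$ and $T$ are now fixed, and the $J_i$ are independent. If $y_i\ge0$, then $J_i$ vanishes unless $\varepsilon_i\ge0$. If $y_i<0$, it vanishes unless $\varepsilon_i<0$. Therefore

$$\mathbb E(J_i\mid\mathcal F)=\big\{\mathbb P(\varepsilon_i<y)-t\big\}\big|_{y=y_i}\times\begin{cases}1+\psi_i/(1-t),&y_i\ge0,\\ 1-\psi_i/t,&y_i<0.\end{cases}$$

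By (6), it follows that $\mathbb E(J_i^2\mid\mathcal F)\le CT$ and

$$\mathbb E(J_i\mid\mathcal F)=f_iy_i+\frac{f_i\psi_i\rho_t(y_i)}{t(1-t)}+O(T^2).$$

Thus $\eta=\eta_1+\eta_2/\{t(1-t)\}+O(T^2)$, where

$$\eta_1=\frac1N\sum K_iz_i\{J_i-\mathbb E(J_i\mid\mathcal F)\},\qquad \eta_2=\frac1N\sum K_if_i\psi_i\,\varphi(u_i),$$

and $\varphi(u)=z(u)\rho_t(y(u))$.

Applying F2 given $\mathcal F$, we get $\mathbb E|\eta_1|^6\le CN^{-6}\,\mathbb E(1+NT)^3\le CN^{-9/2}$.

For $\eta_2$, let $W(u)=N^{-1}\sum_{u_i\le u}K_if_i\psi_i$ and $u_+=\max U$. The function $\varphi$ and its Lipschitz constant are bounded by $CT$, so

$$|\eta_2|=\Big|W(u_+)\varphi(u_+)-\int_UW\varphi'\Big|\le CT\Big(|W(u_+)|+\int_U|W|\Big).$$

Since $\|W(u)\|_{12}\le CN^{-1/2}$ for each $u$, the inequalities of Hölder and Minkowski give $\|\eta_2\|_6\le C/N$. Finally $\|T^2\|_6\le C/N$. This proves (8).

**Step 2: at most eight test points.** Let $0<\lambda\le N^{-1/2}$. Consider the $2(p+1)$ points $v=\lambda H^{-1}e$, where $e$ is a coordinate vector or its negative. Since $\hat\beta$ is a minimizer, the subgradient inequality gives at each of them

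$$\{\lambda e+\eta(v)\}^\top(\Delta-v)\le0 .$$

Suppose that $|\eta(v)|\le\lambda/4$ at all these points. The dimension is at most four, so some $e$ satisfies $e^\top\Delta\ge|\Delta|/2$. For this $e$,

$$\lambda|\Delta|/4\le\{\lambda e+\eta(v)\}^\top\Delta\le\{\lambda e+\eta(v)\}^\top v\le C\lambda^2 .$$

Hence (8) and Markov's inequality yield $\mathbb P(|\Delta|>C\lambda)\le CN^{-9/2}\lambda^{-6}$. Integrating this bound, and using its value at $\lambda=N^{-1/2}$ for larger deviations,

$$\mathbb E\min(|\Delta|^2,1)\le CN^{-3/2}+C\int_{N^{-3/4}}^{N^{-1/2}}N^{-9/2}\lambda^{-5}\,d\lambda+CN^{-9/2}N^{3}\le CN^{-3/2}.$$

**Step 3: removing the truncation.** By Fubini's theorem and Markov's inequality, it suffices to show that $\sup_x|\Delta|\le C$ with probability tending to one. As $\beta$ and $\theta^*$ are bounded, we need only bound $\hat\beta$.

Given $\epsilon>0$, use C4 to choose $m$ with $\mathbb P(|Y_i|>m)\le\epsilon$ for all $i$. Cover $I$ by $O(1/h)$ cells of length $h$, and apply Chebyshev's inequality in each. With probability $1-O(1/(Nh))\to1$, every window contains at most $C\epsilon N$ responses with $|Y_i|>m$, where $C$ does not depend on $\epsilon$.

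The difference $\rho_t(Y-y)-\rho_t(Y)$ is at least $c|y|-|Y|$, and also at least $-|y|$. Moreover $N^{-1}\sum K_i|z_i^\top\hat\beta|\ge c|\hat\beta|$, because $\hat\beta^\top H\hat\beta\ge c|\hat\beta|^2$. Comparing the criterion at $\hat\beta$ and at $0$, we obtain

$$0\ge(c-C\epsilon)|\hat\beta|-Cm$$

for every $x$. A small enough $\epsilon$ completes the proof. ∎

### Derivation of (3)

Take $p=3$, $h=h_c$ and $\nu=n^{-1}\sum w(X_j)\delta_{X_j}$. Lemma 1 gives

$$\tilde q''=q''+B+Z+2h^{-2}\Delta_2,\qquad B(x)=\sum\ell_i(x)f_ir(u_i),\qquad Z(x)=\sum\ell_i(x)\psi_i,$$

where $\ell_i(x)=2K_i(H^{-1}z_i)_2/(Nh^2)$ and coordinates are numbered from $0$. For all $x$,

$$|\ell_i|\le \frac{C}{Nh^2},\qquad |B|\le Ch^2,\qquad \|Z\|_4\le C(Nh^4)^{-1/2}\le Cn^{-1/7}.$$

For interior $x$, inverting (7) gives

$$\ell_i(x)=\frac{2}{Nh^2}\Big\{\frac{s(x)}{g(x)}K^*(u_i)+O(h)\Big\}.\tag{9}$$

The remaining $x$ have $\nu$-mass $O(h)$.

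The remainder $2h^{-2}\Delta_2$ has $L^2(\nu)$ norm $O_P(h^{-2}N^{-3/4})=O_P(n^{-5/14})$. By the Cauchy–Schwarz inequality,

$$\hat\vartheta=\int(q''+B+Z)^2d\nu+O_P(n^{-5/14}).$$

Three terms of the square are immediate. F1 gives $\int(q'')^2d\nu=\vartheta+O(n^{-2/5})$. Next, $\int B^2d\nu=O(n^{-4/7})$. By F3, the centred variable $\int BZ\,d\nu$ has variance $O(h^5n^{-2/7})=O(n^{-1})$. For the other three, write $\phi=wq''$.

**The term $\int Z^2d\nu$.** By F3 its variance is $O(hn^{-4/7})=O(n^{-5/7})$. For interior $x$, (9) and F1 give

$$\mathbb EZ(x)^2=\frac{\delta_2\tau(1-\tau)}{nh^5}\Big\{\frac{s(x)^2}{g(x)}+O(h)\Big\}.$$

A further use of F1 shows that

$$\int Z^2d\nu=\frac{\delta_2\tau(1-\tau)S}{nh^5}+O_P(n^{-5/14}).$$

**The term $2\int q''B\,d\nu$.** For interior $x$, (9), F1 and Taylor's formula give

$$B(x)=2h^{-2}\int K^*r+O(h^3)=h^2D(x)+O(h^3),$$

$$D(x)=\frac13\int_{-1}^1\!\int_0^1K^*(u)u^4(1-v)^3q^{(4)}(x+vhu)\,dv\,du .$$

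Set $q^{(4)}=0$ outside $I$, so that $D$ is a bounded nonrandom function on all of $I$. Chebyshev's inequality, applied to the design, gives $\int q''D\,d\nu=\int\phi gD+O_P(n^{-1/2})$.

Since $\phi g$ has bounded variation, translating it by at most $h$ changes it by $O(h)$ in $L^1$. Thus $\int\phi gD=\delta_1\vartheta_{24}/2+O(h)$, and

$$2\int q''B\,d\nu=\delta_1\vartheta_{24}h^2+O_P(n^{-3/7}).$$

**The term $2\int q''Z\,d\nu$.** This is $2\Lambda_n$, where

$$\Lambda_n=\sum_ic_i\psi_i,\qquad c_i=\frac1n\sum_j\phi(X_j)\ell_i(X_j),\qquad \sigma_n^2=\tau(1-\tau)\sum_i c_i^2 .$$

For the $O(N)$ points $X_i$ within $2h$ of $a'$ or $b'$, the bound on $\ell_i$ gives $|c_i|\le C(\kappa+h)/(nh^2)$. For any other $X_i$, either $X_i\notin[a',b']$ and $c_i=0$, or (9) applies to every term. In the latter case F1 and $\int K^*=0$ give

$$c_i=\frac{2}{nh^2}\Big\{\frac{\phi s}{g}(X_i)\,\frac1N\sum_jK^*\Big(\frac{X_i-X_j}h\Big)+O(h)\Big\}=O\Big(\frac1{nh}\Big).$$

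Hence $\sigma_n^2\le C\{\kappa^2/(nh^3)+1/(nh^2)\}$. This proves (3) and the upper bound on $\sigma_n^2$.

**The case $\kappa>0$.** This part is needed only for Theorem 1(c). Suppose that $\phi(a')\ne0$; the other end is symmetric. Take a smooth $\chi$ supported in $[-1,1]$ with $\chi'(0)=1$, and put $\pi(x)=\gamma\chi((x-a')/\gamma)$, where $\gamma=Ah$ and $A\ge1$ is fixed.

By the definition of $H$, $\sum_i\ell_i(x)f_iP(X_i)=P''(x)$ for every cubic $P$. Taylor's formula then gives

$$\sum_i\ell_i(x)f_i\pi(X_i)=\pi''(x)+O(h^2\gamma^{-3}),$$

and both the sum and $\pi''(x)$ vanish for $|x-a'|>2\gamma$. Multiply by $\phi(x)$, average over $x=X_j$, and use F1:

$$\sum_ic_if_i\pi(X_i)=\int\phi g\pi''+O(A^{-2})+o(1)=-\phi(a')g(a')+O(A^{-2})+o(1).$$

For large $A$ this is bounded away from zero. Since $\sum\pi(X_i)^2\le Cn\gamma^3$, the Cauchy–Schwarz inequality gives $\sigma_n^2\ge c/(nh^3)$. Finally $\max_i|c_i|/\sigma_n=O(N^{-1/2})$, so Lindeberg's theorem applies. ∎

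### Derivation of (4)

Take $p=1$, $h=h_s$, $d=d_s$ and $d\nu=w\,dx$, and display the dependence on $t$. With $m_{i,t}=K_i(H_t^{-1}z_i)_0/N$, Lemma 1 reads

$$\hat q_{t,h}(x)=q_t(x)+\sum m_{i,t}f_{i,t}r_t(u_i)+\sum m_{i,t}\psi_{i,t}+\Delta_{0,t}(x).\tag{10}$$

Subtract (10) at $t=\tau-d$ from (10) at $t=\tau+d$, and divide by $2d$. The four terms behave as follows.

1. The first gives $s+O(d^2)$.
2. The second gives $O(h^2)$, because $Nm_{i,t}$, $f_{i,t}$ and $h^{-2}r_t(u_i)$ are bounded and Lipschitz in $t$, by C3.
3. The third gives a centred variable $Z(x)$. As $\mathrm{Var}(\psi_{i,\tau+d}-\psi_{i,\tau-d})\le2d$, each of its $O(N)$ independent summands has variance $O(1/(N^2d))$. Thus $\mathbb EZ(x)^2\le C/(Nd)=O(n^{-3/5})$.
4. The fourth has $L^2(\nu)$ norm $O_P(N^{-3/4}/d)=O_P(n^{-2/5})$.

So $\hat s-s-Z$ has $L^2(\nu)$ norm $O_P(n^{-2/5})$, and

$$\hat S-S=2\int sZ\,d\nu+\int Z^2d\nu+O_P(n^{-2/5}).$$

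The first integral is centred, with variance $O(hn^{-3/5})=O(n^{-4/5})$ by F3. The second is $O_P(n^{-3/5})$. This proves (4). ∎

### Derivation of Proposition 3

(a) Here expectations are unconditional. Fix $x$. Choose a set $A\subset I$ of positive measure, bounded away from $x$, on which $K((\cdot-x)/h)>0$. With positive probability, $X_1,X_2\in A$ and all other design points lie outside the window. The fit then interpolates the two observations:

$$\hat q_{\tau,h}(x)=\frac{(X_2-x)Y_1+(x-X_1)Y_2}{X_2-X_1}.$$

By C3, $\inf_y\mathbb E\{(Y_2-y)^2\mid X_2\}\ge c$. The mean squared error at $x$ is therefore at least a positive multiple of $\iint_{A\times A}(x_1-x_2)^{-2}\,dx_1dx_2=\infty$.

(b) Take $Y$ equal to a smooth function of $X$ plus an independent error. Let the error have a smooth positive density that is proportional to $1/(y\log^2y)$ for large $y$. Fix the design, $x$ and $h$.

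Comparing (1) at $\hat\beta$ and at $0$ gives $|\hat\beta_0|\le C_0\max_i|Y_i|$, where $C_0$ does not depend on the responses. Apply this to the responses $Y_i-y$. If all $Y_i$ lie in $[y,\,y+y/(2C_0)]$, then $\hat q_{\tau,h}(x)\ge y/2$. For large $y$ this event has probability at least $c(\log y)^{-2n}$, so the second moment is infinite.

(c) Let $B$ and $Z$ be the second and third terms of (10) at $t=\tau$. For interior $x$, (7) and F1 give

$$B=\tfrac12\mu_2h^2q''(x)+O(h^3),\qquad \mathbb EZ^2=\frac{\tau(1-\tau)}N\Big\{\frac{R(K)s(x)^2}{g(x)}+O(h)\Big\}.$$

For all $x$ we have $\mathbb E(B+Z)^4=O(N^{-2})$. Hence

$$\int\mathbb E\min\{(B+Z)^2,1\}\,wg=\mathrm{AMISE}(h)\{1+O(h)\}.$$

By Lemma 1 and Minkowski's inequality, the square root of this quantity differs from $M(h)^{1/2}$ by $O(N^{-3/4})$. Since $\mathrm{AMISE}(h)\asymp N^{-1}$ and $N^{-1/4}\asymp h\asymp n^{-1/5}$, the claim follows. ∎

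## References

- Bahadur RR (1966) A note on quantiles in large samples. Ann Math Stat 37:577–580
- Chaudhuri P (1991) Nonparametric estimates of regression quantiles and their local Bahadur representation. Ann Stat 19:760–777
- Conde-Amboage M (2017) Statistical inference in quantile regression models. Ph.D. thesis, Universidade de Santiago de Compostela
- Conde-Amboage M, Sánchez-Sellero C (2018) A plug-in bandwidth selector for nonparametric quantile regression. TEST, published online 3 April 2018
- Fan J, Hu TC, Truong YK (1994) Robust nonparametric function estimation. Scand J Stat 21:433–446
- Guerre E, Sabbah C (2012) Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. Econom Theory 28:87–129. Corrected version: arXiv:1105.5038
- Hong SY (2003) Bahadur representation and its applications for local polynomial estimates in nonparametric M-regression. J Nonparametr Stat 15:237–251
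- Huang LS, Fan J (1999) Nonparametric estimation of quadratic regression functionals. Bernoulli 5:927–949
- Kiefer J (1967) On Bahadur's representation of sample quantiles. Ann Math Stat 38:1323–1342
- Kong E, Linton O, Xia Y (2010) Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. Econom Theory 26:1529–1564
- Mammen E, Van Keilegom I, Yu K (2019) Expansion for moments of regression quantiles with applications to nonparametric testing. Bernoulli 25:793–827. arXiv:1306.6179
- Niemiro W (1992) Asymptotics for M-estimators defined by convex minimization. Ann Stat 20:1514–1533
- Pollard D (1991) Asymptotics for least absolute deviation regression estimators. Econom Theory 7:186–199
- Rosenthal HP (1970) On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel J Math 8:273–303
- Ruppert D, Sheather SJ, Wand MP (1995) An effective bandwidth selector for local least squares regression. J Am Stat Assoc 90:1257–1270
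- Sánchez-Sellero C, González-Manteiga W, Cao R (1999) Bandwidth selection in density estimation with truncated and censored data. Ann Inst Stat Math 51:51–70
- Yu K, Jones MC (1998) Local linear quantile regression. J Am Stat Assoc 93:228–237
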